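## LIPSCHITZ BRANCHES OF SOLUTIONS TO QUASI-EQUILIBRIUM PROBLEMS: THE EXACT CONTRACTION THRESHOLD IN FINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider parametric quasi-equilibrium problems (QEP) in a finite-dimensional real normed space $X$. The implicit selection map is assumed to have nonempty closed convex values, to be an $L$-contraction in the state, and to be Lipschitz in the parameter. By Lim's Lemma, the solution sets then move in a Lipschitz way. We ask whether an individual solution can be made to do so. We prove that all such problems have a Lipschitz branch of solutions if and only if $L\beta(X)<1$. Here $\beta(X)$ is the least number such that every subspace of $X$ is the kernel of a projection of norm at most $\beta(X)$. Under this condition, one Lipschitz map retracts the space onto all the exact and approximate solution sets. When it fails, even at equality, there are constraints with affine values for which no bifunction has a Lipschitz branch. In dimension at least three, the threshold is strictly below $1$ for every non-Euclidean norm. It equals $3/4$ for the maximum norm on $\mathbb R^3$.

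**Keywords.** Quasi-equilibrium problems; Implicit selection map; Set-valued contractions; Lipschitz retracts; Projection constants.

### 1. INTRODUCTION

Let $X$ be a real normed space of finite dimension $n\ge1$, let $C\subset X$ be nonempty, closed and convex, and let $\Lambda$ be a nonempty metric space. Given $f:C\times C\to\mathbb R$ and $K:C\times\Lambda\rightrightarrows C$, the parametric quasi-equilibrium problem asks for $\bar x\in K(\bar x,\lambda)$ such that
$$\mathrm{QEP}(f,K_\lambda)\qquad f(\bar x,y)\ge0,\quad\forall y\in K(\bar x,\lambda).$$
Its solutions are the fixed points of the implicit selection map
$$S(x,\lambda)=\{y\in K(x,\lambda):f(y,z)\ge0,\ \forall z\in K(x,\lambda)\}.$$

Ait Mansour, Bahraoui and El Bekkali [1] study this problem for convex-valued constraints that satisfy, up to a scaling of the metric on $\Lambda$,
$$h(K(x,\lambda),K(x',\lambda'))\le L\|x-x'\|+d(\lambda,\lambda'),\qquad 0<L<1,\tag{1.1}$$
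where $h$ is the Hausdorff distance. They estimate the distance between solution sets through an approximate form of Lim's Lemma [2]. Their monotonicity assumption makes $S$ single-valued. Under weaker assumptions $S$ is only convex-valued [1, Lemma 3.1], and for $f=0$ it equals $K$. A Hausdorff estimate then does not say how to choose a solution. This raises the question of the present paper: *for which $L$ do the fixed points of a convex-valued map satisfying (1.1) always admit a Lipschitz branch $\lambda\mapsto x(\lambda)$?* Such a branch for $K$ is necessary for Lipschitz dependence of solutions, whatever $f$ is.

The topological version is well understood. Fixed points exist by Nadler's theorem [3]. Ricceri [4] proved that they form an absolute retract, and Rybiński [5] obtained continuous branches; see [6, 7] for extensions. These results hold for every $L<1$ and every norm.

For Lipschitz branches, the usual device is to compose $K$ with the Steiner point or a related selector [8, Chapter 9]. This requires $L$ to be smaller than the reciprocal of the selector's Lipschitz constant, which grows with $n$ for every choice of norms [9]. The general criteria of Fefferman and Shvartsman [10] concern convex-valued maps, whereas fixed point sets need not be convex.

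We answer the question for every finite-dimensional norm: the exact condition is $L\beta(X)<1$, with $\beta(X)$ the linear invariant defined in Section 3 (Theorem 6.1). Thus the answer depends on the norm, although all norms on $X$ are equivalent. As far as we know, this threshold has not been identified before.

Section 2 collects the tools, and Section 3 introduces $\beta(X)$. Section 4 constructs Lipschitz retractions below the threshold. Section 5 gives a counterexample at the threshold. Section 6 contains the main theorem and its consequences for exact and approximate quasi-equilibria.

### 2. PRELIMINARIES

We write $B(u,s)$ for a closed ball and $B_V$ for the closed unit ball of a space $V$. Products carry the sum metric. Lipschitz continuity of set-valued maps refers to $h$, which may take the value $+\infty$.

**Definition 2.1.** An *$L$-family* is a map $K:C\times\Lambda\rightrightarrows C$ with nonempty closed convex values that satisfies (1.1). We put $F(\lambda)=\{x\in C:x\in K(x,\lambda)\}$. A *branch* is a map $\lambda\mapsto x(\lambda)\in F(\lambda)$.

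The first lemma is standard; compare [8, Chapter 9].

**Lemma 2.1.** *Let $A$ be a closed convex set in a finite-dimensional normed space, and let $d(u,A)\le\theta s$ with $s\ge0$ and $0\le\theta<1$. Then*
$$d(w,A\cap B(u,s))\le\frac2{1-\theta}\,d(w,A),\qquad\forall w\in B(u,s).$$
*Consequently, if $A,u,s$ are Lipschitz functions of a parameter and $\theta$ is fixed, then $A\cap B(u,s)$ is Lipschitz.*

*Proof* Assume $\delta=d(w,A)>0$. Take $a,a_0\in A$ with $\|a-w\|=\delta$ and $\|a_0-u\|\le\theta s$. Put $t=\delta/(\delta+(1-\theta)s)$. The point $(1-t)a+ta_0$ lies in $B(u,s)$, and its distance from $w$ is at most $\delta+t(1+\theta)s\le2\delta/(1-\theta)$. For the last assertion, first move a point of $A'\cap B(u',s')$ into $B(u,s)$, at cost $\|u-u'\|+|s-s'|$. □

**Lemma 2.2.** *Let $Y\ne\{0\}$ be a finite-dimensional normed space. There are $c_Y\in(0,1)$ and a Lipschitz map $\mathrm{st}$ on the nonempty compact convex subsets of $Y$ such that, for each $A$, some unit vector $v$ satisfies*
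$$\mathrm{st}(A)\pm c_Y\operatorname{diam}(A)\,v\in A.$$

*Proof* By equivalence of norms we may take $Y$ Euclidean. Let $a(\xi)$ maximize $\langle\xi,\cdot\rangle$ on $A$. The Steiner point $\mathrm{st}(A)$ is the mean of $a$ over the unit sphere, and it is Lipschitz in $A$ [8, Section 9.4].

Let $\Delta=\operatorname{diam}A$, let $u$ be the direction of a diameter, and let $\Sigma$ be the cap $\|\xi-u\|\le1/4$, of normalized measure $p$. On $\Sigma$ we have $\langle a(\xi)-a(-\xi),\xi\rangle\ge3\Delta/4$, hence $\langle a(\xi)-a(-\xi),u\rangle\ge\Delta/2$. The means $a_\pm$ of $a$ over $\pm\Sigma$ therefore satisfy $\|a_+-a_-\|\ge\Delta/2$. Since $\mathrm{st}(A)\in pa_++pa_-+(1-2p)A$, we get $\mathrm{st}(A)\pm p(a_+-a_-)\in A$. □

The map $\pi(x)=\mathrm{st}(C\cap B(x,2d(x,C)))$ is a Lipschitz retraction onto $C$. We extend every $L$-family to $X\times\Lambda$ by $K(x,\lambda)=K(\pi(x),\lambda)$, which does not change $F$. The extension satisfies (1.1) with $L$ replaced by a constant $b\ge1$ depending only on $X$.

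The residual $g(x,\lambda)=d(x,K(x,\lambda))$ is Lipschitz. Consider Nadler's iteration, in which $x_{j+1}$ is a point of $K(x_j,\lambda)$ nearest to $x_j$. It enters $C$ after one step, and its later steps shrink by the factor $L$. Hence
$$d(x,F(\lambda))\le\Big(1+\frac b{1-L}\Big)g(x,\lambda).\tag{2.1}$$

We also use McShane's theorem [11] coordinatewise: a Lipschitz map from a subset of a metric space into $X$ has a Lipschitz extension, with a loss depending only on $X$.

### 3. THE LIFTING CONSTANT OF A NORMED SPACE

For a proper subspace $V\subset X$, let $Y=X/V$ carry the quotient norm, and let $Q:X\to Y$ be the quotient map. A *lifting* is a linear map $R:Y\to X$ with $QR=I$.

**Definition 3.1.** We put $\beta(X,V)=\min\{\|R\|:R\text{ is a lifting}\}$ and $\beta(X)=\max_{V\ne X}\beta(X,V)$.

The maps $RQ$ are exactly the projections with kernel $V$, and $\|RQ\|=\|R\|$. Conjugating by automorphisms close to $I$ shows that $\beta(X,V)$ is continuous on each Grassmannian. So the maximum is attained.

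We write $y\otimes x^*$ for the map $x\mapsto x^*(x)y$. The next lemma is the usual duality for minimal projections [12].

**Lemma 3.1.** *There are finitely many unit vectors $y_i\in Y$, $x_i^*\in X^*$, weights $\alpha_i>0$ with sum $1$, and a linear map $T:Y\to Y$ such that*
$$\sum_i\alpha_i\,y_i\otimes x_i^*=TQ,\qquad\operatorname{tr}T=\beta(X,V).$$

*Proof* By Hahn–Banach, some norm-one functional on the space of operators $Y\to X$ equals $\beta(X,V)$ on the affine set of liftings. It is a convex combination of functionals $R\mapsto x_i^*(Ry_i)$ with unit vectors. So it has the form $R\mapsto\operatorname{tr}(BR)$, where $B=\sum\alpha_iy_i\otimes x_i^*$. It vanishes on operators with range in $V$, hence $B|_V=0$ and $B=TQ$. Finally, $\operatorname{tr}T=\operatorname{tr}(BR)$ for any lifting $R$. □

The following values are classical.

**Proposition 3.1.**

- *(a) $1\le\beta(X)\le\sqrt n$. Moreover, $\beta(X)=1$ if and only if $n\le2$ or $X$ is Euclidean.*
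- *(b) For $n\ge2$ and $V=\mathbb R(1,\dots,1)$, $\beta(\ell_\infty^n,V)=2-2/n$. If $n=3$, then $\beta(X)\le4/3=\beta(\ell_\infty^3)$.*
- *(c) If $n\ge2$ is a power of $2$ and $1\le p\le\infty$, then $\frac12n^{|1/p-1/2|}\le\beta(\ell_p^n)\le n^{|1/p-1/2|}$.*

*Proof* Orthogonal projections give the upper bounds in (a) and (c), using John's ellipsoid for (a). By taking adjoints, $\beta(X,V)$ is the least norm of a projection of $X^*$ onto $V^\perp$. Lines are always ranges of norm-one projections. Kakutani [13] proved that, in dimension at least three, all subspaces are such ranges only in Euclidean spaces. This gives (a).

Bohnenblust [14] proved that every hyperplane is the range of a projection of norm at most $2-2/n$. For the subspace in (b), averaging over permutations shows that subtraction of the mean is a minimal projection. Its norm is $2-2/n$.

The lower bound in (c) goes back to Sobczyk [15]. Let $U$ be the Sylvester–Hadamard matrix divided by $\sqrt n$, a symmetric involution of trace zero. Let $\mathsf T$ be a projection with kernel $\ker(I+U)$. Then $U(I-\mathsf T)=-(I-\mathsf T)$, so $\operatorname{tr}(U\mathsf T)=n/2$. This trace equals both $\sum\langle\mathsf Te_i,Ue_i\rangle$ and $\sum\langle\mathsf TUe_i,e_i\rangle$. By Hölder's inequality it is at most $n^{1-|1/p-1/2|}\|\mathsf T\|$. □

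### 4. LIPSCHITZ RETRACTIONS ONTO FIXED POINT SETS

We begin by slicing a convex set that nearly contains a large disc parallel to $V$.

**Lemma 4.1.** *Let $R$ be a lifting, let $P=I-RQ$, and let $r,\gamma>0$ with $\gamma\|P\|\le1/2$. Suppose that a closed convex set $A$ satisfies $x+rB_V\subset A+\gamma rB_X$. Put $A'=\{w\in Y:x+Rw\in A\}$. Then*
$$d(w,A')\le(1+4\gamma\|P\|)\,d(x+Rw,A),\qquad\|w\|\le\gamma r.$$

*Proof* Let $A_0=A\cap(x+rB_V+\gamma rB_X)$. Then $rB_V\subset P(A_0-x)+\frac r2B_V$. Comparing support functions gives $\frac r2B_V\subset P(A_0-x)$.

Let $a\in A$ be nearest to $x+Rw$, at distance $\delta$. Put $e=P(a-x)$, so that $\|e\|\le\|P\|\delta$. If $e=0$, take $a'=a$ and $t=0$. Otherwise choose $a_0\in A_0$ with $P(a_0-x)=-re/(2\|e\|)$, and put
$$a'=(1-t)a+ta_0,\qquad t=\frac{\|e\|}{\|e\|+r/2}\le\frac{2\|P\|\delta}r.$$
Then $P(a'-x)=0$, so $Q(a'-x)\in A'$. Since $\|Q(a_0-x)\|\le\gamma r$, we obtain $\|Q(a'-x)-w\|\le\delta+2\gamma rt$. □

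For a subspace $V$ and $r\ge0$, define
$$\delta_V(x,\lambda,r)=\max_{v\in rB_V}d(x+v,K(x,\lambda)).$$
This function is Lipschitz, convex in $r$, and at least $g(x,\lambda)$.

**Proposition 4.1.** *Suppose $L\beta(X)<1$. For each subspace $V$ there are $\tau_V,c_V>0$, depending only on $X,V,L$, with the following property. Every $L$-family admits a $c_V$-Lipschitz map $\Pi_V:X\times\Lambda\times[0,\infty)\to X$ such that*

- *(a) $\|\Pi_V(x,\lambda,r)-x\|\le c_Vg(x,\lambda)$;*
- *(b) $\Pi_V(x,\lambda,r)\in F(\lambda)$ whenever $\delta_V(x,\lambda,r)\le\tau_Vr$.*

*Proof* We use downward induction on $\dim V$. If $x\notin K(x,\lambda)$, separation gives $\delta_X(x,\lambda,r)>r$. So $\Pi_X(x,\lambda,r)=x$ and $\tau_X=1$ work.

Let $V\ne X$. Write $\beta=\beta(X)$, and fix a lifting with $\|R\|\le\beta$. Choose $\gamma>0$ such that
$$q:=1+4\gamma(1+\beta)\le2,\qquad k:=qL\beta<1,$$
and put $\gamma'=\gamma/(8b\beta)$. For a number $\tau\le\gamma'$ to be fixed last, let
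$$M=\{\mu=(x,\lambda,r):r>0,\ \delta_V(\mu)\le\tau r\}.$$
We abbreviate $g=g(x,\lambda)$. The letter $c$ denotes constants depending only on $X,V,L$, and not on $\tau$. Since $g\le\tau r$ on $M$, a quantity bounded by $cg$ is at most $\gamma'r$ once $\tau$ is small. We use this for finitely many constants $c$.

*Step 1: slices.* For $\mu\in M$ and $y\in Y$, put
$$A_\mu(y)=\{w\in Y:x+Rw\in K(x+Ry,\lambda)\}.$$
If $\|y\|\le\gamma'r$, then $x+rB_V\subset K(x+Ry,\lambda)+\frac14\gamma rB_X$. Thus Lemma 4.1 gives
$$d(w,A_\mu(y))\le q\,d(x+Rw,K(x+Ry,\lambda)),\qquad\|w\|\le\gamma r,\ \|y\|\le\gamma'r.\tag{4.1}$$
For these $w,y$, if also $w\in A_\mu(y')$ and $x+Ry,\ x+Ry'\in C$, then
$$d(w,A_\mu(y))\le k\|y-y'\|.\tag{4.2}$$
Without the condition involving $C$, the same estimate holds with $c$ in place of $k$. Note that $x+Rw\in C$ whenever $w$ lies in a value of $A_\mu$.

By (4.1), $d(0,A_\mu(y))\le\gamma r/2$. Hence the sets
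$$\bar A_\mu(y)=A_\mu(y)\cap B(0,\gamma r)$$
are nonempty. They depend $c$-Lipschitzly on $(y,\mu)$ in $\Omega=\{(y,\mu):\mu\in M,\ \|y\|\le\gamma'r\}$. To see this, move a point of $\bar A_{\mu'}(y')$ into $B(0,\gamma r)$ at cost $\gamma|r-r'|$, and apply (4.1) and Lemma 2.1.

Let $E_\mu=\{y:\|y\|\le\gamma'r,\ y\in A_\mu(y)\}$, a compact set. Nadler's iteration and (4.2) show that
$$d(y,E_\mu)\le c\,d(y,A_\mu(y))\quad\text{if }\ \|y\|+c\,d(y,A_\mu(y))\le\gamma'r.\tag{4.3}$$

*Step 2: a Lipschitz point within the width of $E_\mu$.* By (4.1) and (4.3), we can choose $p(\mu)\in E_\mu$ with $\|p(\mu)\|\le cg$. No continuity is required. Put
$$\theta(\mu)=\min\Big\{g,\ \max_{y\in E_\mu}\|y-p(\mu)\|\Big\}.$$
We claim that, with $t=d(\mu,\mu')$,
$$\|p(\mu)-p(\mu')\|\le c(\theta(\mu)+t).\tag{4.4}$$
Since $\|p(\mu')\|\le c(g+t)$, this is clear if $t\ge g$ or $\theta(\mu)=g$. Otherwise $E_\mu\subset B(p(\mu),\theta(\mu))$. From $x'+Rp(\mu')\in F(\lambda')$ we get $g(x+Rp(\mu'),\lambda)\le ct$. Then (4.1) and (4.3) give $d(p(\mu'),E_\mu)\le ct$, which proves the claim.

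Define
$$\rho(\mu)=\inf_{\mu'\in M}\{\theta(\mu')+d(\mu,\mu')\}.$$
This function is $1$-Lipschitz, and $\rho\le\theta\le g$. Fix coordinates on $Y$ and a constant $c_0$ for which (4.4) holds in each coordinate. Set
$$z_0^i(\mu)=\inf_{\mu'\in M}\{p^i(\mu')+c_0\theta(\mu')+c_0d(\mu,\mu')\}.$$
Then $z_0$ is $c$-Lipschitz and $p^i\le z_0^i\le p^i+2c_0\rho$. In particular, $\|z_0-p\|\le c\rho$.

*Step 3: finding a centered segment in the slice.* By Lemmas 2.1 and 2.2, the map
$$\sigma_\mu(y)=\mathrm{st}\Big(\bar A_\mu(y)\cap B\big(y,\rho+2d(y,\bar A_\mu(y))\big)\Big)$$
is Lipschitz on $\Omega$, with a constant $c_1$ independent of $\tau$. Fix $\eta\in(0,1/2]$ with $k_1:=k+\eta c_1<1$, and fix $\vartheta\in(k_1,1)$. Put
$$D_\mu(y)=(1-\eta)\bar A_\mu(y)+\eta\sigma_\mu(y)\subset\bar A_\mu(y),$$
$$e_j=d(z_j,D_\mu(z_j)),\qquad z_{j+1}=\mathrm{st}\big(D_\mu(z_j)\cap B(z_j,e_j/\vartheta)\big).$$
Since $p\in\bar A_\mu(p)$ and the maps involved are Lipschitz, $e_0\le c\rho$ and $e_1\le ce_0$.

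We show by induction that $e_{j+1}\le(k_1/\vartheta)e_j$ for $j\ge1$. Summing the preceding steps gives $\|z_i\|\le cg$ for $i\le j+1$, with $c$ independent of $j$. So these points remain in the domain $\Omega$. Write $z_{j+1}=(1-\eta)w+\eta\sigma_\mu(z_j)$ with $w\in\bar A_\mu(z_j)$. As $\|\sigma_\mu(z_j)-z_j\|\le\rho+2e_j$, we have $\|w\|\le cg$. By (4.2), some $w'\in A_\mu(z_{j+1})$ is within $k\|z_{j+1}-z_j\|$ of $w$. Also $\|w'\|\le cg$, so $w'\in\bar A_\mu(z_{j+1})$. Therefore $e_{j+1}\le k_1\|z_{j+1}-z_j\|\le(k_1/\vartheta)e_j$.

Given $0<\varepsilon\le(1-k)/4$, choose $j\ge1$, independent of $\mu$, with $e_j\le\varepsilon\rho$. Put $z=z_j$. This map is Lipschitz on $M$, with a constant depending on $\varepsilon$. It satisfies $\|z\|\le cg$ with $c$ independent of $\varepsilon$.

With $a=\eta c_Y(1-k)/4$, we claim that for each $\mu$ some unit vector $v\in Y$ satisfies
$$d(z\pm a\rho v,A_\mu(z))\le\varepsilon\rho.\tag{4.5}$$
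This is clear if $\rho=0$. Otherwise, since $\operatorname{diam}E_\mu\ge\rho$, some $y\in E_\mu$ satisfies $\|y-z\|\ge\rho/2$. By (4.2), $A_\mu(z)$ contains a point within $k\|y-z\|$ of $y$, hence at distance at least $(1-k)\rho/2$ from $z$. It also contains a point within $\varepsilon\rho$ of $z$.

By convexity, the set whose Steiner point is $\sigma_\mu(z)$ has diameter at least $(1-k)\rho/4$. Lemma 2.2 now gives a unit vector $v$ with $D_\mu(z)\pm a\rho v\subset A_\mu(z)$. This proves (4.5).

*Step 4: applying the induction hypothesis.* For a unit vector $v\in Y$, let $V_v=V+\mathbb RRv$. By compactness there are unit vectors $v_1,\dots,v_N$ such that each unit vector is within $\tau_i/(2\beta(2+\beta))$ of some $v_i$. Here $V_i=V_{v_i}$ and $\tau_i=\tau_{V_i}$. This choice is independent of $\varepsilon$ and $\tau$.

Put $u=x+Rz$ and $s=a\rho/(2+\beta)$. Then $g(u,\lambda)\le\beta\varepsilon\rho$. Since $\|u-x\|\le c\tau r$, we also have $\delta_V(u,\lambda,r)\le c\tau r$. Convexity in the radius gives
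$$\delta_V(u,\lambda,a\rho)\le c(\varepsilon+\tau)\rho.$$
Choose $i$ corresponding to the vector $v$ in (4.5). Then
$$d(u\pm a\rho Rv_i,K(u,\lambda))\le\beta\varepsilon\rho+\tau_is/2.$$
Every $w\in sB_{V_i}$ equals $Pw+tRv_i$, with $\|Pw\|\le(1+\beta)s$ and $|t|\le s$. So $w$ lies in the convex hull of $a\rho B_V$ and $\pm a\rho Rv_i$. Consequently,
$$\delta_{V_i}(u,\lambda,s)\le\tau_is/2+c(\varepsilon+\tau)\rho.$$

Define $u_0=u$ and $u_l=\Pi_{V_l}(u_{l-1},\lambda,s)$ for $1\le l\le N$. Repeated use of (a) gives $\|u_l-u\|\le c\varepsilon\rho$. Thus
$$\delta_{V_i}(u_{i-1},\lambda,s)\le\tau_is/2+c(\varepsilon+\tau)\rho.$$
As $s$ is a fixed multiple of $\rho$, we can now fix $\varepsilon$ and $\tau$ so that the right side is at most $\tau_is$, whichever $i$ occurs. Then $u_i\in F(\lambda)$ by (b), and $u_N=u_i$ by (a).

We have obtained a Lipschitz map $u_N$ on $M$ with $u_N\in F(\lambda)$ and $\|u_N-x\|\le cg$. The map equal to $u_N-x$ on $M$ and to $0$ on $\{g=0\}$ is therefore Lipschitz. Extend it by McShane's theorem and add $x$, to obtain $\Pi_V$. Property (a) follows from (2.1). Property (b) holds with $\tau_V=\tau$, the case $r=0$ being covered by (a). □

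**Theorem 4.1.** *If $L\beta(X)<1$, every $L$-family admits a map $\Pi:X\times\Lambda\to C$ with $\Pi(x,\lambda)\in F(\lambda)$, and with $\Pi(x,\lambda)=x$ for $x\in F(\lambda)$. This map is Lipschitz, with a constant depending only on $X$ and $L$.*

*Proof* Since $\delta_{\{0\}}=g$, take $\Pi(x,\lambda)=\Pi_{\{0\}}(x,\lambda,g(x,\lambda)/\tau_{\{0\}})$. □

### 5. A CONTRACTION WITHOUT LIPSCHITZ BRANCHES

In this section, $V$ is a subspace with $\beta(X,V)>1$. Thus $0<m:=\dim V<n$. We set
$$L=1/\beta(X,V).$$
Using a lifting, write $X=V\times Y$ with $Q(v,y)=y$. Fix a Euclidean structure in which the two factors are orthogonal. It serves only to define volume $|\cdot|$, Hausdorff measure $\mathcal H^m$, Jacobians, the cube $J_0=(0,1)^m\subset V$ and the lattice $\mathbb Z^m\subset V$. Operator norms refer to the original norms.

Call $\phi:X\to Y$ *admissible* if it is smooth, has compact support in $J_0\times Y$, and satisfies $\|D\phi\|<L$ everywhere. Put
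$$\mathcal A(\phi)=\mathcal H^m\{x\in J_0\times Y:Qx=\phi(x)\}.$$
If $\|B\|\le L$, then $Q-B$ is onto, because $Q^*$ is an isometry and $L<1$. By compactness, the Jacobians of these maps have a lower bound $c_*>0$.

The next lemma uses Moser's deformation method [16].

**Lemma 5.1.** *For admissible $\phi$ there is a diffeomorphism $\Phi$ of $X$, equal to the identity off the support of $\phi$, with $(Q-\phi)\circ\Phi=Q$.*

*Proof* For $0\le t\le1$, let $G_t=Q-t\phi$ and $\xi_t=DG_t^{\top}(DG_tDG_t^{\top})^{-1}\phi$. This smooth vector field vanishes wherever $\phi$ does, and $DG_t\xi_t=\phi$. Its flow satisfies $\frac d{dt}(G_t\circ\Phi_t)=0$. Take $\Phi=\Phi_1$. □

We will use the following *tiling* of an admissible map $\psi$. Let $J\subset V$ be a cube and $y_1\in Y$. Divide $J\times\{y_1\}$ into equal cubes of side $t$, and place on each a copy $t\psi((x-x_i)/t)$, where $x_i$ is its lowest corner. The sum $\psi_J$ satisfies $\|D\psi_J\|<L$. Its support lies in $J\times Y$, arbitrarily near $J\times\{y_1\}$ for small $t$. Moreover,
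$$\mathcal H^m\{(v,y)\in J\times Y:y-y_1=\psi_J(v,y)\}=|J|\,\mathcal A(\psi).\tag{5.1}$$

We next turn Lemma 3.1 into a sequence of rank-one oscillations. This lamination technique comes from convex integration [17, 18]. Fix an open ball $U_Y\subset Y$, and put $U=J_0\times U_Y$.

**Lemma 5.2.** *Let $0<\varepsilon<1$, $L'=L/(1+2\varepsilon)$ and $H=\varepsilon L'T$, with $T$ from Lemma 3.1. There are an admissible $\phi$ supported in $U$ and an open set $O\subset U$ such that*
$$|O|=(1-\varepsilon)|U|,\qquad D\phi=-HQ\ \text{ on }O.$$

*Proof* Put $B_i=-\varepsilon L'\sum_{j\le i}\alpha_jy_j\otimes x_j^*$. Start from $\phi_0=0$ and $O_0=U$. Suppose that $\phi_{i-1}$ is admissible and has derivative $B_{i-1}$ on the open set $O_{i-1}$.

Choose a smooth $1$-periodic function $\omega$ with $-\varepsilon\alpha_i\le\omega'\le1$. We can require $\omega'=-\varepsilon\alpha_i$ on an interval of length arbitrarily close to $1/(1+\varepsilon\alpha_i)$. Choose $\chi\in C_c^\infty(O_{i-1})$ with $0\le\chi\le1$, equal to $1$ on an open subset of almost full measure. Set
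$$\phi_i(x)=\phi_{i-1}(x)+L'\chi(x)\,\nu^{-1}\omega(\nu x_i^*(x))\,y_i.$$
On $O_{i-1}$ we have $\|D\phi_i\|\le(1+\varepsilon)L'+O(1/\nu)<L$ for large $\nu$. Also $D\phi_i=B_i$ on an open set $O_i$ whose volume can be made arbitrarily close to $|O_{i-1}|/(1+\varepsilon\alpha_i)$.

At the last step the derivative is $-HQ$. Since $\prod_i(1+\varepsilon\alpha_i)^{-1}\ge e^{-\varepsilon}>1-\varepsilon$, the last set can be made larger than required. Shrink it to obtain $O$. □

**Proposition 5.1.** *The functional $\mathcal A$ is unbounded on admissible maps.*

*Proof* Suppose that its supremum $\mathcal M$ is finite. Take $\phi,O,H$ from Lemma 5.2 for small $\varepsilon$, and put $G=Q-\phi$. Since $L\operatorname{tr}T=1$, the Jacobian of $G$ on $O$ is
$$\det(I+H)=1+\varepsilon+O(\varepsilon^2).$$
Everywhere it is at least $c_*$. By Lemma 5.1, $G(U)=U_Y$. For $y\in U_Y$, define
$$a_1(y)=\mathcal H^m(G^{-1}(y)\cap O),\qquad a_2(y)=\mathcal H^m(G^{-1}(y)\cap(U\setminus O)).$$
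By the coarea formula, their means over $U_Y$ are at least $1-c\varepsilon^2$ and $c_*\varepsilon$, respectively. For small $\varepsilon$, some $y$ therefore satisfies
$$\mathcal Ma_1(y)+a_2(y)>\mathcal M.$$
Translating $\phi$, $O$ and $U$ along $Y$, we may assume that $y=0$.

On $O$ we have $DG=(I+H)Q$. So $G^{-1}(0)\cap O$ is locally a piece of a plane parallel to $V$. We can thus choose an admissible $\psi$ and finitely many disjoint closed cubes in this set, of total measure $a'$, such that
$$\mathcal A(\psi)a'+a_2(0)>\mathcal M.\tag{5.2}$$
We modify $G$ in disjoint neighborhoods of these cubes, contained in $O$.

Near one cube $J\times\{y_1\}$, we have $G(v,y)=(I+H)(y-y_1)$. Replace this expression by
$$\big(I+(1-\chi)H\big)(y-y_1),\qquad\chi(v,y)=\chi_1(v)\chi_2((y-y_1)/t).$$
Here $\chi_1$ and $\chi_2$ are smooth cutoffs with values in $[0,1]$, equal to $1$ near $J$ and near $0$, respectively. The function $\chi_2$ is fixed independently of $\varepsilon$.

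For small $t$, the function $\|y-y_1\|\,\|D\chi\|$ has a bound depending only on $\chi_2$ and the norms. Hence the new derivative differs from $Q$ by at most $c\|H\|$, which is less than $L$ for small $\varepsilon$. The zero set is unchanged, since $\|H\|<1$.

The modified map equals $y-y_1$ near the cube. Subtract a tiling $\psi_J$ supported in that neighborhood. After doing this for every cube, we obtain $Q-\tilde\phi$ with $\tilde\phi$ admissible. By (5.1) and (5.2), $\mathcal A(\tilde\phi)>\mathcal M$, a contradiction. □

**Theorem 5.1.** *There is a bounded, $\mathbb Z^m$-periodic, $L$-Lipschitz map $\phi:X\to Y$ with the following properties.*

- *(a) The fixed point set $Z$ of the $L$-contraction $x\mapsto Q^{-1}(\phi(x))$ is not a Lipschitz retract of $X$.*
- *(b) On the torus $\Lambda=V/\mathbb Z^m$, the $L$-family $K(x,\lambda)=Q^{-1}(\phi(x+\lambda))$ has no Lipschitz branch.*

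*Proof* Let $J_j=(2^{-j-1},2^{-j})^m$ for $j\ge1$. By Proposition 5.1 and tiling, there is an admissible $\phi_j$ supported in the box $J_j\times B(0,2^{-j})$ such that $\{Qx=\phi_j(x)\}$ has measure at least $1$ in that box.

Let $\phi$ be the sum of all lattice translates of all $\phi_j$. The supports are disjoint and $\sup\|\phi_j\|\to0$. So the sum converges uniformly, and $\phi$ is bounded and $L$-Lipschitz. The contraction estimates in (a) and (b) follow from $h(Q^{-1}(y),Q^{-1}(y'))=\|y-y'\|$.

The diffeomorphisms of Lemma 5.1 preserve their boxes, whose diameters tend to zero. They therefore combine into a homeomorphism $\Phi$ of $X$ with bounded displacement and $Z=\Phi(V)$. By construction, a bounded part of $Z$ has infinite $\mathcal H^m$-measure.

We claim that no Lipschitz map $\Psi:V\to Z$ has bounded displacement. Otherwise $\Phi^{-1}\circ\Psi:V\to V$ is continuous with bounded displacement, hence onto by Brouwer's theorem. Each bounded part of $Z$ is then the Lipschitz image of a bounded subset of $V$. It must have finite measure, a contradiction.

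Since $d(v,Z)$ is bounded on $V$, a Lipschitz retraction onto $Z$ would restrict to such a map $\Psi$. A Lipschitz branch $x(\cdot)$ in (b) would give one by $\Psi(v)=v+x(v+\mathbb Z^m)$. □

**Remark 5.1.** The parameter space can also be taken to be a normed space, as in [1]. For $\lambda\in\mathbb C^m$, use
$$K(x,\lambda)=Q^{-1}\big(\chi(\lambda)\,\phi(x+\arg\lambda/2\pi)\big),$$
where $\chi=\min\{1,(2\min_i|\lambda_i|-1)_+\}$ and the argument is taken coordinatewise. After scaling the norm on $\mathbb C^m$, this is an $L$-family. It restricts to the preceding one on the torus.

### 6. PARAMETRIC VERSIONS OF (QEP): THE EXACT THRESHOLD

We can now state the main result.

**Theorem 6.1.** *Let $X$ be a finite-dimensional real normed space and $0<L<1$. The following assertions are equivalent.*

- *(i) $L\beta(X)<1$.*
- *(ii) Every $L$-family in $X$ admits a Lipschitz map $\Pi$ on $X\times\Lambda$ such that each $\Pi(\cdot,\lambda)$ is a retraction onto $F(\lambda)$.*
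- *(iii) Every $L$-family in $X$ has a Lipschitz branch.*
- *(iv) The fixed point set of every $L$-contraction $X\rightrightarrows X$ with nonempty closed convex values is a Lipschitz retract of $X$.*

*Proof* Theorem 4.1 gives (i)$\Rightarrow$(ii), and (ii) implies (iii) and (iv). If (i) fails, choose $V$ with $\beta(X,V)=\beta(X)\ge1/L>1$. Theorem 5.1, whose contraction constant is $1/\beta(X)\le L$, contradicts both (iii) and (iv). □

Proposition 3.1 makes the threshold concrete.

**Corollary 6.1.** *Assertions (ii)–(iv) hold for every $L<1$ if and only if $n\le2$ or $X$ is Euclidean. The threshold $1/\beta(X)$ is always at least $n^{-1/2}$. In dimension three its smallest value is $3/4$, attained by $\ell_\infty^3$. In $\ell_p^n$, with $n\ge2$ a power of $2$, it lies between $n^{-|1/p-1/2|}$ and $2n^{-|1/p-1/2|}$.*

Following [1, Definition 4.1 and Lemma 4.1], the approximate solutions of $\mathrm{QEP}(f,K_\lambda)$ form the set
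$$\varepsilon\text{-SQ}(\lambda)=\{x\in C:d(x,S(x,\lambda))\le\varepsilon\}.$$
When $S$ has closed values, $\varepsilon=0$ gives the exact solutions.

**Theorem 6.2.** *Let $0<L<1$.*

- *(a) If $S$ is an $L$-family and $L\beta(X)<1$, there is a Lipschitz map $\Pi:X\times\Lambda\times[0,\infty)\to C$ such that each $\Pi(\cdot,\lambda,\varepsilon)$ retracts $X$ onto $\varepsilon\text{-SQ}(\lambda)$. Its constant depends only on $X$ and $L$.*
- *(b) If $L\beta(X)\ge1$, there is an $L$-family $K$ with affine values, $C=X$ and $\Lambda$ compact, for which no bifunction has a Lipschitz branch of solutions. Moreover, for every bifunction, the Lipschitz constants of any branches of $\varepsilon$-approximate solutions tend to infinity as $\varepsilon\to0$.*

*Proof* For (a), put $S^\varepsilon(x,\lambda)=\{y\in C:d(y,S(x,\lambda))\le\varepsilon\}$. Take $y$ in this set and move it toward a nearest point of $S(x',\lambda')$. It stays in $C$ and reaches $S^{\varepsilon'}(x',\lambda')$ after a distance at most
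$$L\|x-x'\|+d(\lambda,\lambda')+|\varepsilon-\varepsilon'|.$$
So $S^\varepsilon$ is an $L$-family over $\Lambda\times[0,\infty)$, and Theorem 4.1 applies.

For (b), use the family of Theorem 5.1 with $\beta(X,V)=\beta(X)$. Since $S\subset K$, every $\varepsilon$-approximate solution satisfies $\|Qx-\phi(x+\lambda)\|\le\varepsilon$. Suppose that such branches have bounded Lipschitz constants along a sequence $\varepsilon_j\to0$. Adding constant lattice vectors preserves this inequality and makes the branches uniformly bounded. By the Arzelà–Ascoli theorem, a subsequence converges to a Lipschitz branch for $K$, which is impossible. □

**Example 6.1.** Let $K$ be an $L_0$-family and $f(x,y)=\varphi(y)-\varphi(x)$, where $\varphi$ is convex and $R_0$-Lipschitz. Assume that its minima on the constraint sets exist and are uniformly weak sharp: for some $m_0>0$,
$$\varphi(y)\ge\min_{K(x,\lambda)}\varphi+m_0\,d(y,S(x,\lambda)),\qquad y\in K(x,\lambda).$$
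If two constraint sets are at Hausdorff distance $\delta$, every minimizer on the first is within $\delta$ of a $2R_0\delta$-minimizer on the second. The solution sets are thus at distance at most $(1+2R_0/m_0)\delta$. After scaling the metric on $\Lambda$, Theorem 6.2(a) applies whenever $L_0(1+2R_0/m_0)\beta(X)<1$. No uniqueness is needed.

Corollary 6.1 rules out a positive threshold valid in all dimensions. For parameters on a circle, however, there is one.

**Proposition 6.1.** *If $L<1/2$, every $L$-family over a circle, in any finite-dimensional normed space, has a Lipschitz branch. For every $L\in(1/2,1)$, this fails in $\ell_\infty^n$ for all sufficiently large $n$.*

*Proof* Parametrize the circle by arclength $t\in[0,t_0]$. Fix $a\in F(0)$ and put $M_0=2/(1-2L)$. Let $\mathcal C$ be the compact convex set of $M_0$-Lipschitz curves in $C$ that start and end at $a$.

For $x\in\mathcal C$, the map $t\mapsto K(x(t),t)$ is $\kappa$-Lipschitz, where $\kappa=LM_0+1$. Nearest-point polygons and the Arzelà–Ascoli theorem, as in [19], give $\kappa$-Lipschitz selections $y_1,y_2$ with $y_1(0)=a=y_2(t_0)$. Since $\|y_1-y_2\|\le\kappa t_0$, the selection
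$$(1-t/t_0)y_1(t)+(t/t_0)y_2(t)$$
has Lipschitz constant at most $2\kappa=M_0$. So it belongs to $\mathcal C$.

Assign to $x$ all selections of $K(x(t),t)$ that belong to $\mathcal C$. This map has nonempty convex values and closed graph. The Kakutani–Fan–Glicksberg theorem gives a fixed point, which is the required branch.

For the second assertion, apply Theorem 5.1 to the line in Proposition 3.1(b). Its torus is a circle, and its contraction constant $n/(2n-2)$ tends to $1/2$. □

**Remark 6.2.** The Lipschitz constant in Theorem 4.1 comes from an induction and a compactness argument, and we have not estimated it. We do not treat infinite-dimensional spaces, nor the value $L=1/2$ in Proposition 6.1.
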